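# The Price of Smoothing: Optimal Convergence Exponents for EMA-Nesterov

Claude

*Autonomous unpublished manuscript*

## Abstract

EMA-Nesterov (Yau et al., 2026) extrapolates along an exponential moving average of past updates with rate $\gamma$. Its known guarantees are a linear rate $\sqrt{(1-\gamma)/\kappa}$ on strongly convex problems and an error $O((1-\gamma)^{-3}T^{-2})$ on convex problems. We improve both and determine the best possible exponents. Let $p=\log_2(1+\sqrt2)$. With the algorithm and $\gamma$ unchanged, explicit learning-rate and lookahead schedules give a linear rate of order $\max\{\kappa^{-1/p},(1-\gamma)^{1-p/2}\kappa^{-1/2}\}$ and a convex error $O(1/(T^p+(1-\gamma)^{2-p}T^2))$. No predetermined nonnegative schedule can replace $p$ by a larger number, even if it looks ahead at every iteration. For the constant learning rate $1/L$, the optimal convex error is $\Theta(1/(T+(1-\gamma)T^2))$.

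## 1 Introduction

Averaging makes a lookahead direction less noisy, but also slower to respond. EMA-Nesterov [1] is recommended with $\gamma\ge0.99$, so the dependence of its guarantees on $\delta:=1-\gamma$ matters. At $\gamma=0$ it is Nesterov's method, whose order no first-order method can improve [2]. This paper asks how much must be lost when $\gamma>0$.

Two benchmarks are available. The first is the analysis in [1]. The second switches the lookahead off and uses silver stepsizes [3], which are optimal for gradient descent with predetermined steps [8, 9, 10]. Table 1 compares both with our results. Throughout, $p=\log_2(1+\sqrt2)\approx1.2716$.

| Result | Learning rate | Inverse linear rate | Convex error$/LR^2$ | Matching lower bound |
|---|---|---|---|---|
| Yau et al. [1] | $1/L$ | $\sqrt{\kappa/\delta}$, if $\delta>1/\kappa$ | $1/(\delta^3T^2)$ | none in $\delta$ |
| Silver steps [3, 10] | scheduled | $\kappa^{1/p}$ | $1/T^p$ | without lookahead |
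| **Theorem 3** | $1/L$ | $\min\{\kappa,\sqrt{\kappa/\delta}\}$ | $1/(T+\delta T^2)$ | up to constants |
| **Theorems 1, 2** | scheduled | $\min\{\kappa^{1/p},\sqrt{\kappa/\delta^{2-p}}\}$ | $1/(T^p+\delta^{2-p}T^2)$ | in the exponents |

*Table 1: Guarantees for EMA-Nesterov, up to absolute constants.*

**Our Contributions.**

- We lower the power of $1/\delta$ from $1/2$ to about $0.364$ in the strongly convex complexity, and from $3$ to about $0.728$ in the convex error. At $\delta=\kappa^{-1/2}$, for example, the two benchmarks need about $\kappa^{0.75}$ and $\kappa^{0.786}$ iterations per halving of the error. We need about $\kappa^{0.682}$.
- We prove that these exponents are optimal over all predetermined nonnegative schedules, whatever the size or frequency of the lookahead.
- For the constant learning rate analyzed in [1], we determine both optimal rates up to absolute constants.

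## 2 Understanding the Cost of EMA Lookahead

With gradient descent as its base optimizer, EMA-Nesterov starts from $m^0=0$ and iterates
$$y^t=x^t+\beta_tm^t,\qquad x^{t+1}=y^t-\alpha_t\nabla f(y^t),\qquad m^{t+1}=\gamma m^t+\delta(x^{t+1}-x^t).\tag{1}$$
A *schedule* is a deterministic sequence $\alpha_t,\beta_t\ge0$ fixed before the run. Put $u^t=m^t/\delta$, $b_t=\delta\beta_t$ and $w^t=x^t-u^t$. Then
$$y^t=x^t+b_tu^t,\qquad u^{t+1}=(\gamma+b_t)u^t-\alpha_t\nabla f(y^t),\qquad w^{t+1}=\gamma w^t+\delta x^t=w^t+\delta u^t.\tag{2}$$
The factor $\gamma+b_t$ suggests that a stable schedule can afford only a constant amount of lookahead $\sum b_t$ per $1/\delta$ iterations. On shorter time scales, acceleration has to come from the learning rate.

**Upper bounds.** Extrapolation around an inner loop appears in SNOO [12] and is analyzed for constant inner steps in [13]. We treat the inner loop as an inexact proximal step, in the spirit of [14], and use a Lyapunov function of the form in [1]. The inner steps follow the silver recursion [3], and our induction follows the concatenation arguments of [4, 5]. The new difficulty is that the EMA discounts the gradients of a block, so the silver inequality is needed with unequal weights (Lemma 1).

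**Lower bounds.** For gradient descent, Ma and Chen [6] introduced checkpoints, and Jung, Cho and Yun [7] introduced chains of local functions with a recursive checkpoint cost. Ye and Liu [8] reached the silver exponent by bending the trajectory within each link. Lemmas 4 and 5 build on these ideas. Those constructions track an exact gradient descent trajectory, whereas in (1) old gradients can move the iterate at every step. We handle this drift with a fixed-point construction.

Among related results for momentum, [11] gives a lower bound for scheduled heavy-ball that does not match the known upper bound, and [15] gives sharp asymptotic constants for fixed parameters.

## 3 Damped Silver Lookahead

### 3.1 Learning Rate and Lookahead Scheduling

Let $\rho=1+\sqrt2$. Define blocks $h^{(k)}$, of length $N_k=2^{k+1}-1$ and sum $\Lambda_k$, by
$$h^{(0)}=(1),\qquad h^{(k+1)}=(h^{(k)},\eta_k,h^{(k)}),\qquad \eta_k=\gamma^{N_k/2}\Lambda_k/\rho .$$
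The damping $\gamma^{N_k/2}$ compensates for the EMA weights. Call $N=N_k$ *admissible* if $N=1$ or $\delta N\le1/32$. Write $\Lambda=\Lambda_k$, $\Delta=1-\gamma^N$ and $\bar\gamma=\gamma^{N-1}$, with $0^0=1$. Since $\Lambda_{k+1}\ge\rho\gamma^{N_k/2}\Lambda_k$ and $\sum_{j<k}N_j\le N_k$, admissible blocks satisfy
$$\Lambda\ge N^p/3,\qquad\bar\gamma\ge31/32,\qquad\bar\gamma\delta N\le\Delta\le\delta N.\tag{3}$$

**Schedule $\mathcal S_N$.** Repeat the learning rates $h^{(k)}/L$ periodically.

1. *Warm-up.* Use $\beta_t=0$ for the first $\lceil1/\Delta\rceil$ blocks.
2. *Lookahead.* In the subsequent blocks $j=0,1,\dots$, use $\beta_t=0$ except at the first iteration of the block, where
$$\beta_t=\frac{c_j-\gamma^Nc_{j+1}}{\delta(1+\bar\gamma c_{j+1})},\qquad c_j=1+\frac{\Delta j}5 .$$

### 3.2 Convergence Analysis

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$, and has a minimizer $x^\star$.

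The dimension is arbitrary. Write $f^\star=f(x^\star)$, $R=\|x^0-x^\star\|$, $\kappa=L/\mu$, and
$$r_q=\max\{\kappa^{-1/q},\ \delta^{1-q/2}\kappa^{-1/2}\},\qquad\Gamma_q(T)=T^q+\delta^{2-q}T^2 .$$
All results hold for every $\gamma\in[0,1)$. Constants $c,C>0$ are absolute unless stated otherwise.

**Strongly Convex $f$.**

**Theorem 1.** *Let $\mu>0$.*

*(a) There is a schedule, depending only on $L,\mu,\gamma$, such that under Assumption 1, for all $t\ge0$,*
$$\|x^t-x^\star\|\le8e^{-cr_pt}R,\qquad f(x^t)-f^\star\le32LR^2e^{-2cr_pt}.$$

*(b) Fix $q\in(p,2)$ and $K\ge1$. There are $C,\kappa_0$, depending only on $q,K$, with the following property. If $\kappa\ge\kappa_0$ and a schedule guarantees $\|x^t-x^\star\|\le Ke^{-rt}R$ for all $t$ and all instances of Assumption 1, then $r\le r_q\log^C\kappa$.*

The proofs are in Appendices A.3 and B.4. Part (a) improves the order of the rate in [1, Theorem 1] by a factor of at least $\delta^{-(p-1)/2}$, and it removes the restriction $\gamma<1-1/\kappa$.

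**Non-strongly Convex $f$.**

**Theorem 2.** *Let $\mu=0$ and $T\ge1$.*

*(a) There is a schedule, depending only on $L,\gamma,T$, such that under Assumption 1,*
$$f(x^T)-f^\star\le CLR^2/\Gamma_p(T).$$

*(b) Fix $q\in(p,2)$. For every schedule, some instance of Assumption 1 with $R>0$ satisfies*
$$f(x^T)-f^\star\ge\frac{cLR^2}{\Gamma_q(T)\log^C(2T)},$$
*where $c,C$ depend only on $q$.*

The proofs are in Appendices A.2 and B.4. In particular, $a=2-p$ is the smallest exponent for which a guarantee $O(LR^2/(\delta^aT^2))$ is attainable. The exponent in [1, Theorem 2] is $3$.

**Constant Learning Rate.**

**Theorem 3.** *(a) Under Assumption 1, the schedule $\mathcal S_1$, which has $\alpha_t\equiv1/L$, satisfies*
$$f(x^T)-f^\star\le\frac{400LR^2}{T+\delta T^2}\qquad\text{for all }T\ge1.$$
*Theorem 1(a) holds with $\alpha_t\equiv1/L$ and $r_1$ in place of $r_p$.*

*(b) For every schedule with $\sum_{t<T}\alpha_t\le2T/L$, some convex instance has $f(x^T)-f^\star\ge cLR^2/(T+\delta T^2)>0$. If $\kappa\ge4$, some strongly convex quadratic has $\|x^T-x^\star\|\ge ce^{-Cr_1T}R>0$.*

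The proofs are in Appendices A.2, A.3 and B.5. By part (b), tuning $\beta_t$ alone cannot improve the order of [1, Theorem 1].

## 4 Conclusion

The optimal exponents of EMA-Nesterov are governed by the silver ratio. Long steps accelerate within the memory of the EMA, and lookahead accelerates beyond it. Our results concern exact gradients, and we have not optimized the constants. It remains open whether the logarithms and the slack $q>p$ can be removed from Theorems 1(b) and 2(b). Adaptive, random and negative schedules are not covered.

## A Convergence Proof

Rescale so that $L=1$.

### A.1 One Block

**Notation.** Let $z_0,\dots,z_N$ be gradient descent iterates with steps $h=h^{(k)}$. Put $f_s=f(z_s)$, $g_s=\nabla f(z_s)$ and $\bar h_s=\sum_{j\ge s}h_j$. Positive weights $\omega_0,\dots,\omega_{N-1}$ are *slow* if $\gamma\omega_{s+1}\le\omega_s\le\omega_{s+1}$.

**Lemma 1.** *For slow weights, with $C_\omega=\sum_s\omega_s(\bar h_s^2-\bar h_{s+1}^2)$,*
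$$\sum_{s<N}\omega_s\Big[h_s(f_s-f_N)-\tfrac12h_s^2\|g_s\|^2\Big]\ge\tfrac12C_\omega\|g_N\|^2.\tag{4}$$
*Moreover, for every point $\bar x$,*
$$\Lambda_k(f_N-f(\bar x))+\tfrac12\Lambda_k^2\|g_N\|^2+\tfrac12\|z_N-\bar x\|^2\le\tfrac12\|z_0-\bar x\|^2.\tag{5}$$

*Proof.* By convexity,
$$\tfrac12\|z_{s+1}-\bar x\|^2-\tfrac12\|z_s-\bar x\|^2\le h_s(f(\bar x)-f_s)+\tfrac12h_s^2\|g_s\|^2.\tag{6}$$
Summing shows that (4) with unit weights implies (5). We prove (4) by induction. For $k=0$ it is the standard inequality $f_0\ge f_1+\langle g_1,z_0-z_1\rangle+\frac12\|g_0-g_1\|^2$.

Consider $h^{(k+1)}$. Let $e=N_k$ be its middle index, and put $\Lambda=\Lambda_k$, $\eta=\eta_k$ and $D=z_N-z_{e+1}$. Apply (5) to the second copy of $h^{(k)}$. The choice $\bar x=z_N$ gives $\|D\|\ge\Lambda\|g_N\|$. The choice $\bar x=z_e$ and convexity give, respectively,
$$\Lambda(f_e-f_N)\ge\tfrac12\Lambda^2\|g_N\|^2+\tfrac12\|D\|^2-\eta\langle g_e,D\rangle,\qquad f_e-f_N\le\eta\|g_e\|^2-\langle g_e,D\rangle .$$
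Eliminating the inner product yields
$$(\Lambda-\eta)(f_e-f_N)\ge\Lambda^2\|g_N\|^2-\eta^2\|g_e\|^2.\tag{7}$$
Eliminating $f_e-f_N$ instead yields
$$\tfrac12\Lambda^2\|g_N\|^2\le-\tfrac12\|D\|^2+(\Lambda-\eta)\|g_e\|\|D\|+\Lambda\eta\|g_e\|^2 .$$
The right side is at most $\frac12\Lambda^2\|g_e\|^2$ when $\|D\|\ge\Lambda\|g_e\|$. Together with $\|D\|\ge\Lambda\|g_N\|$, this shows $\|g_N\|\le\|g_e\|$.

Normalize $\omega_e=1$, and let $C',C''$ be the constants in (4) for the two copies. Put $\Omega'=\sum_{s\le e}\omega_sh_s\le\Lambda+\eta$. By induction and (7), the left side of (4) is at least
$$\Big[\frac{C'-\eta^2}2-\frac{\Omega'\eta^2}{\Lambda-\eta}\Big]\|g_e\|^2+\Big[\frac{C''}2+\frac{\Omega'\Lambda^2}{\Lambda-\eta}\Big]\|g_N\|^2 .$$
The first bracket is nonnegative, because $C'\ge\gamma^{N_k}\Lambda^2=\rho^2\eta^2$ and
$$\frac{\Lambda+\eta}{\Lambda-\eta}\le\frac{\rho+1}{\rho-1}=\rho=\frac{\rho^2-1}2.$$
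We may therefore replace $\|g_e\|$ by $\|g_N\|$. The two brackets sum to $\frac12[C'+C''-\eta^2+2\Omega'(\Lambda+\eta)]=\frac12C_\omega$. ∎

**Lemma 2.** *For all $s\le N$, $\|z_s-x^\star\|\le\|z_0-x^\star\|$ and $\|z_s-z_0\|\le4\|z_N-z_0\|$.*

*Proof.* Every prefix of $h^{(k)}$ consists of pieces $(h^{(j)},\eta_j)$, possibly followed by one $h^{(j)}$. By (5), (6) and $\eta_j\le\Lambda_j$, a piece increases $\frac12\|z-\bar x\|^2$ by at most its step sum times $f(\bar x)-f_e$, where $z_e$ ends its copy of $h^{(j)}$. With $M=\max_s\|z_s-\bar x\|$, convexity gives
$$M^2\le\|z_0-\bar x\|^2+2\Lambda_k\|\nabla f(\bar x)\|M .$$
Taking $\bar x=x^\star$ proves the first claim. For $\bar x=z_N$, (5) gives $\Lambda_k\|g_N\|\le\|z_N-z_0\|$, so $M\le(1+\sqrt2)\|z_N-z_0\|$. The second claim follows. ∎

**Lemma 3.** *Let $N$ be admissible and let the weights be slow with $\omega_{N-1}=1$. Define*
$$\Omega=\sum\omega_sh_s,\qquad G=\sum\omega_sh_sg_s,\qquad\ell(x)=\sum\omega_sh_s[f_s+\langle g_s,x-z_s\rangle].$$
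*Then $\ell\le\Omega f$ and $\ell(z_0)-\Omega f_N\ge\frac{\Delta}{2\bar\gamma}\|G\|^2$.*

*Proof.* The first claim is convexity. For $N=1$ the second is the descent lemma. Otherwise put $d_s=z_s-z_0$, so that
$$2h_s\langle g_s,z_0-z_s\rangle=\|d_{s+1}\|^2-\|d_s\|^2-h_s^2\|g_s\|^2.$$
The weights increase by at most $1/32$ in total. By (4), summation by parts and Lemma 2,
$$\ell(z_0)-\Omega f_N\ge\tfrac12\sum\omega_s(\|d_{s+1}\|^2-\|d_s\|^2)\ge\tfrac14\|d_N\|^2.$$
Summation by parts also gives $\|G\|\le\frac98\|d_N\|$. Since $\Delta/(2\bar\gamma)\le1/62$, the claim follows. ∎

### A.2 General Convex

Run $\mathcal S_N$ from any state in which $x$ and $w$ lie within $R$ of $x^\star$. This includes the initial state $w^0=x^0$. We show that all iterates stay within $4R$ of $x^\star$, and that after $i\ge1$ blocks
$$f(x^{iN})-f^\star\le\frac{400R^2}{\Lambda i(1+\Delta i)}.\tag{8}$$

*Warm-up.* By (5) with $\bar x=z_0$, the values at block ends are nonincreasing. Summing (5) with $\bar x=x^\star$ bounds the error by $R^2/(2\Lambda i)$. This implies (8), since $\Delta i\le2$. By Lemma 2 and (2), $x$ and $w$ stay within $R$ of $x^\star$.

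*Lookahead.* Let $x_j,u_j,y_j$ be the variables at the start of block $j$, and put $e_j=f(x_j)-f^\star$ and $v_j=x_j+c_ju_j$. Define
$$\phi_j=\Delta\Big(1-\frac{\gamma^N}{5c_j}\Big)\in\Big[\frac{4\Delta}5,\Delta\Big],\qquad\theta_j=\frac{\phi_j}{1+\bar\gamma c_{j+1}}\in(0,1).$$
The lookahead coefficient is $b=\theta_jc_j$, so $y_j=(1-\theta_j)x_j+\theta_jv_j$. It satisfies $b+c_{j+1}\bar\gamma(\gamma+b)=c_j$. Hence (2) gives
$$v_{j+1}=v_j-(1+c_{j+1})G,$$
where $G$ is as in Lemma 3, with $z_0=y_j$ and the slow weights $\omega_s=(1+c_{j+1}\gamma^{N-1-s})/(1+c_{j+1})$.

Since $\ell$ is affine,
$$\ell(y_j)=(1-\theta_j)\ell(x_j)+\theta_j\ell(x^\star)+\theta_j\langle G,v_j-x^\star\rangle.$$
Apply Lemma 3, use $\theta_j(1+c_{j+1})\le\Delta/\bar\gamma$, and multiply by $(1+c_{j+1})/\theta_j$. This gives
$$A_{j+1}\big(e_{j+1}-(1-\theta_j)e_j\big)\le\tfrac12\|v_j-x^\star\|^2-\tfrac12\|v_{j+1}-x^\star\|^2,$$
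where
$$A_{j+1}=\frac{(\Lambda+\Lambda'c_{j+1})(1+\bar\gamma c_{j+1})}{\phi_j},\qquad\Lambda'=\sum\gamma^{N-1-s}h_s\in[\bar\gamma\Lambda,\Lambda].$$
Set $A_0=A_1\le7\Lambda/\Delta$. As $\phi_j$ is nondecreasing,
$$\frac{A_j}{A_{j+1}}\ge\Big(\frac{c_j}{c_{j+1}}\Big)^2\ge1-\frac{2\Delta}{5c_{j+1}}\ge1-\theta_j .$$
So $\Phi_j=A_je_j+\frac12\|v_j-x^\star\|^2$ is nonincreasing.

The warm-up gives $e_0\le\Delta R^2/(2\Lambda)$ and $\|v_0-x^\star\|\le3R$, so $\Phi_0\le8R^2$. Thus $\|v_j-x^\star\|\le4R$, and by Lemma 2 and induction all iterates stay within $4R$. Finally, $A_j\ge\Lambda c_j^2/(2\Delta)$, and $5c_j\ge1+\Delta i$ for $i=j+\lceil1/\Delta\rceil$. This proves (8).

Taking $N=1$ gives the convex bound of Theorem 3(a). For Theorem 2(a), take the largest admissible $N\le T$, so that $N\asymp\min\{T,1/\delta\}$. Run $\lfloor T/N\rfloor$ blocks and finish with *plain* steps $(\alpha_t,\beta_t)=(1,0)$, which increase neither the error nor the distance. By (3) and (8), the error is $O(R^2/(N^{p-1}(T+\delta T^2)))=O(R^2/\Gamma_p(T))$. ∎

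### A.3 Strongly Convex

Let $T_0=\lceil C/r_p\rceil$ with $C$ large, so that $\Gamma_p(T_0)\ge C\kappa$. By strong convexity, the preceding schedule with horizon $T_0$ ends within $R/4$ of $x^\star$.

If $T_0<1/\delta$, this schedule never leaves the warm-up. The EMA is then unused, and we simply repeat the schedule.

Otherwise, append $\lceil3/\delta\rceil$ plain steps. By (2), they bring $w$ within $4e^{-3}R+R/4\le R/2$ of $x^\star$. We can then repeat the schedule with $R/2$ in place of $R$, without resetting $m$.

In both cases the period is $P=O(1/r_p)$, and $\|x^t-x^\star\|\le4\cdot2^{-\lfloor t/P\rfloor}R$. This proves Theorem 1(a). The same argument with $N=1$, $\Gamma_1$ and $r_1$ completes Theorem 3(a). ∎

## B Lower Bound Proof

We show that a schedule either blows up on some instance or splits into few intervals of small step sum. In the second case, a smoothed maximum is a hard instance.

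### B.1 Preliminaries

Rescale so that $L=3$, and take $x^0=0$ and $0\le\mu\le1$. Define
$$W_{ss}=U_{ss}=\alpha_s,\qquad W_{ts}=W_{t-1,s}+b_tU_{t-1,s},\qquad U_{ts}=(\gamma+b_t)U_{t-1,s}.$$
By (2), $y^t=-\sum_{s<t}W_{ts}\nabla f(y^s)$. Induction gives $0\le U_{ts}\le W_{ts}$, and hence
$$W_{t-1,s}\le W_{ts}\le(1+b_t)W_{t-1,s},\qquad W_{ts}\ge\gamma^{t-s}\alpha_s\prod_{s<i\le t}(1+b_i).\tag{9}$$
The sums $S_t=\sum_{s<t}W_{ts}$ are nondecreasing. Once a horizon $T$ is fixed, we set $b_T=0$, so that $y^T=x^T$, and write $S=S_T$.

A *test function* is a convex, $2$-smooth $F\ge0$ with a specified zero $z$. We run (1) on $f=F+\frac\mu2\|\cdot\|^2$, which has a minimizer of norm at most $\|z\|$. Call $-\nabla F(y^s)$ the *force* at time $s$. Then
$$y^t=-\sum_{s<t}\hat W_{ts}\nabla F(y^s),\qquad\hat W_{ts}=W_{ts}-\mu\sum_{s<j<t}W_{tj}\hat W_{js}.$$
Assume $\mu S\le\epsilon\le1/4$. By induction and (9),
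$$(1-\epsilon)W_{ts}\le\hat W_{ts}\le W_{ts}\qquad(s<t\le T).\tag{10}$$

The *weight* of an interval $I\subseteq\{0,\dots,T-1\}$ is the sum of its learning rates, excluding the last one. We call $I$ *calm* if $\prod_{t\in I,\,t>\min I}(1+b_t)\le1+\epsilon$. For $t,t'$ in a calm interval $I$ and $s<\min\{t,t'\}$, (9) and (10) give
$$|\hat W_{ts}-\hat W_{t's}|\le3\epsilon\hat W_{ts},\qquad\text{and}\qquad|\hat W_{ts}-\alpha_s|\le\epsilon\alpha_s\ \text{ if }s\in I.\tag{11}$$

For a compact convex set $\mathcal C\ni0$, let $\Psi_{\mathcal C}(v)=\max_{g\in\mathcal C}\{\langle g,v\rangle-\frac12\|g\|^2\}$. This function is nonnegative, convex and $1$-smooth, and its gradient is the projection $\Pi_{\mathcal C}$. For the simplex $\Sigma=\{g\ge0:\sum g_i\le1\}$, we have $\Pi_\Sigma(v)=((v_i-\vartheta)_+)_i$, where $\vartheta\ge0$ is the least value making this vector feasible.

### B.2 Selecting Checkpoints

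Fix $q\in(p,2)$, and put $\chi=4^{p-q}$ and $\sigma=\chi^{1/5}$. Let $h_1,\dots,h_{n-1}\ge0$ and $J=\{j_1<\dots<j_k\}\subseteq\{1,\dots,n-1\}$. With $j_0=0$ and $j_{k+1}=n$, define
$$\ell_i=j_{i+1}-j_i+\sum_{j_i<j<j_{i+1}}h_j,\qquad V(J)=\frac{\prod_{i=0}^k\ell_i}{\prod_{j\in J}\chi h_j}\in(0,\infty].$$
The next lemma is a version of the checkpoint recursion of [7, 8].

**Lemma 4.** *Every minimizer $J$ of $V$ satisfies $V(J)\le n^q$, $\ell_i\le n^q$ for all $i$, and $h_j\ge1/3$ for all $j\in J$.*

*Proof.* We first check that $x^{1/p}+y^{1/p}\ge1$ on the curve $(1+x)(1+y)=2$, $x,y\ge0$. By symmetry, take $x\le\sqrt2-1$. The derivative along the curve has the sign of
$$\psi=\log\frac{x^{1/p-1}(1+x)}{y^{1/p-1}(1+y)}.$$
The function $(1+x)\psi'=2-(1-\frac1p)(1+\frac1{xy})$ is increasing, and $\psi$ runs from $+\infty$ to $0$. So $\psi$ can change sign only from positive to negative. The minimum is therefore at an endpoint, where the value is $1$.

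It follows that $(1+a^p)(1+(1-a)^p)\le2$ on $[0,1]$. Since $a(1-a)\le1/4$,
$$\chi\big(1-a^q-(1-a)^q\big)\ge(a(1-a))^q.\tag{12}$$

Inserting $j$ into $J$ splits some $\ell_i$ as $x+h_j+y$ and multiplies $V$ by $xy/(\chi h_j(x+y+h_j))$. This factor increases strictly in $x$ and $y$. Hence, for sets of finite cost, $V(J\cup J')V(J\cap J')\le V(J)V(J')$. The inequality is strict if $J,J'$ are disjoint and nonempty.

We prove $\min V\le n^q$ by induction, the case $n=1$ being trivial. Suppose $\min V=v>n^q$. Among all $h\ge0$ with $\min V\ge v$, choose one that minimizes $\sum h_j$ and, subject to this, maximizes $\sum h_j^2$. Then $h\ne0$. Call $J$ *tight* if $V(J)=v$. By the preceding inequality, any two nonempty tight sets have a nonempty tight intersection. Let $J_0$ be the smallest nonempty tight set, or the support of $h$ if there is none.

Lowering an entry in $J_0$ raises $V$ on all nonempty tight sets, so minimality forces $\emptyset$ to be tight. If $J_0$ had two elements, moving a little mass from the smaller entry to the larger would preserve all constraints and increase $\sum h_j^2$. Hence $J_0=\{j\}$.

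Let $x,y$ be the two values $\ell_i$ for $J_0$, so that $v=x+h_j+y$. If $J_0$ is tight, neither side has an improving refinement, so $x\le j^q$ and $y\le(n-j)^q$ by induction. Otherwise $x=j$ and $y=n-j$. With $a=j/n$, the constraint $V(J_0)\ge v$ now gives
$$\chi\big(1-a^q-(1-a)^q\big)<\chi\Big(1-\frac{x+y}v\Big)\le\frac{xy}{v^2}<(a(1-a))^q,$$
contradicting (12).

Finally, let $J$ minimize $V$ for the original $h$. No gap has an improving refinement, so $\ell_i\le n^q$. Removing $j\in J$ does not decrease $V$, so $xy\le h_j(x+y+h_j)$ with $x,y\ge1$. This forces $h_j\ge1/3$. ∎

### B.3 Amplification under Lookahead

Let $n$ be sufficiently large in terms of $q$, and set
$$\theta=n^{-3},\qquad\nu=n^{-7/(1-\sigma)},\qquad\epsilon=\nu/n,\qquad\zeta=(1-\sigma)/2 .$$
Implicit constants in this subsection depend only on $q$.

**Lemma 5.** *Suppose $\mu S\le\epsilon$ and $H\ge1/\epsilon$. Let a calm interval $I$ be partitioned into at most $n$ intervals of weight at most $H$. Then, for some $k\ge0$, it can be partitioned into $k+1$ intervals of weight at most $n^qH$. If $k\ge1$, some test function with $\|z\|\le S+1$ satisfies*
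$$\min\{F(x^T),\|x^T\|\}\ge\sigma^{-k}-S-1 .$$

*Proof.* Let $t_j$ be the last time of the $j$-th interval. Apply Lemma 4 to $h_j=\min\{\alpha_{t_j}/H,n^q\}$, omitting the final interval, and cut $I$ after the times $\tau_i=t_{j_i}$. Since $\ell_i\le n^q$, no unselected entry was truncated. The new weights are therefore at most $H\ell_i\le n^qH$. Also $\alpha_{\tau_i}\ge H/3$.

Suppose $k\ge1$. We use coordinates $Z,X_1,\dots,X_k$, and write $X_i(t)$ for the coordinate of $y^t$. We prescribe forces up to time $\tau_k$ and build terms of $F$ that exert these forces along the resulting trajectory. By induction on time, this is then the true trajectory.

Each $X_i$ receives a nonnegative *incoming force* up to time $\tau_i$. Let $X_i^+(t)$ be the displacement it causes, and let $D_i$ be $\alpha_{\tau_i}$ times its value at $\tau_i$. We maintain
$$X_i^+(t)\le\zeta D_i\qquad(t\le\tau_i).\tag{13}$$
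By (11), this implies that for $t,t'\in I$ later than $\tau_i$,
$$X_i^+(t)\ge(1-\epsilon)D_i,\qquad|X_i^+(t)-X_i^+(t')|=O(\epsilon D_i).\tag{14}$$

*Step 1: the seed.* Let $\tau=\tau_1$. Given $\xi_0,\dots,\xi_\tau\in[0,\frac14]$, apply the forces $(1-\xi_t,\xi_t)$ to $(Z,X_1)$, and put
$$E_t=(Z-X_1)(\tau)-(Z-X_1)(t).$$
Including the term $-\mu y^t$, the total force is positive on $Z+X_1$, at least $\frac14$ on $Z-X_1$, and at most $\frac14$ on $X_1$. Since $W_{ts}$ is nondecreasing in $t$, the sum $Z+X_1$ is nondecreasing, $E_t\ge0$, and $X_1(\tau)-X_1(t)\le E_t$.

By Brouwer's theorem, we can choose $\xi$ with $\xi_t=(\frac14-\frac12E_t)_+$ for all $t\le\tau$. Put $z_0=Z(\tau)+\frac34$ and $z_1=X_1(\tau)+\frac14$. The seed term is $\Psi_\Sigma(z_0-Z,z_1-X_1)$. At time $t\le\tau$, its two arguments have sum at least $1$ and difference $\frac12+E_t$. So it exerts the prescribed force.

At the first time $t$ with $\xi_t>0$, we have $X_1(t)=0$ and $E_t<\frac12$. Hence $X_1(\tau)\le\frac12$, and by (10), $X_1\le1$ at earlier times. Since $D_1=\alpha_\tau/4\ge H/12$, (13) holds and $z_1\le\zeta D_1$. The seed exerts no force on $X_1$ while $X_1\ge\zeta D_1$. The coordinate $Z$ occurs in no other term, so its later motion is irrelevant.

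*Step 2: a link.* For $1\le i<k$, write $\tau=\tau_i$, $\tau'=\tau_{i+1}$, $\alpha=\alpha_{\tau'}$, and
$$\Lambda=H\ell_i+\theta\alpha\in[1/\epsilon,\,4n^2\alpha],\qquad G=\sigma D_i/\Lambda .$$
Consider the elliptic sector
$$\mathcal C=\{(a,a'):a^2+a'^2/\sigma^2\le1,\ 0\le\theta a'\le a\}.$$
It has a corner $g^\circ=(\theta\varsigma,\varsigma)$, where $\varsigma=(\theta^2+\sigma^{-2})^{-1/2}\in[\sigma^2,1]$. The point $v^\circ=g^\circ+\nu\Lambda(1,\theta^{-1}\sigma^{-2})$ lies on the outer normal of the ellipse at $g^\circ$, so $\Pi_{\mathcal C}(v^\circ)=g^\circ$.

Given $g_t=(a_t,a'_t)\in\mathcal C$ for $\tau<t\le\tau'$, apply the forces $G(-a_t,a'_t)$ to $(X_i,X_{i+1})$. Define
$$v=(X_i-c,\ c'-X_{i+1})/G,$$
choosing the constants $c,c'$ so that $v(\tau')=v^\circ$. Each $v(t)$ depends continuously on $(g_s)$. By Brouwer's theorem, we can arrange that $g_t=\Pi_{\mathcal C}(v(t))$ for all $\tau<t\le\tau'$. The link term $G^2\Psi_{\mathcal C}(v)$ then exerts the prescribed forces at these times.

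*Step 3: the transfer.* Put $(A_t,B_t)=v^\circ+\sum_{t\le s<\tau'}\alpha_sg_s$. By (11) and (14), $v(t)=(A_t,B_t)+O(\epsilon\Lambda)$. Also $\|g_t\|\le\epsilon\Lambda$ and $A_t,B_t\ge n\epsilon\Lambda$. So the coordinates of $v(t)-g_t$ equal $A_t$ and $B_t$ up to factors $1+O(1/n)$.

If $a'_t>0$, moving $g_t$ clockwise along its own ellipse stays in $\mathcal C$. Optimality of the projection gives $\langle v(t)-g_t,(a'_t/\sigma^2,-a_t)\rangle\le0$. For large $n$ this implies $a'_t/B_t\le\sigma a_t/A_t$, which is trivial if $a'_t=0$. By the weighted AM–GM inequality,
$$\frac{B_{t+1}}{B_t}\ge1-\sigma+\sigma\frac{A_{t+1}}{A_t}\ge\Big(\frac{A_{t+1}}{A_t}\Big)^\sigma\qquad(\tau<t<\tau').$$
Multiplying these inequalities gives $B_{\tau+1}=O(\nu^{1-\sigma}\Lambda/\theta)=O(n^{-4}\Lambda)$. Since $X_{i+1}(\tau+1)=0$, we obtain $c'/G=O(n^{-4}\Lambda)$.

Now $D_{i+1}=G\varsigma\alpha\ge\sigma^2G\Lambda/(4n^2)$. Hence $X_{i+1}(t)\le c'\le\zeta D_{i+1}$ for $t\le\tau'$, which is (13) for $i+1$. With $h=h_{j_{i+1}}$ we have $\alpha\ge Hh$ and $\theta h\le1/n$, so
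$$\frac{D_{i+1}}{D_i}\ge\frac{\sigma^3h}{\ell_i+\theta h}\ge\frac{\sigma^4h}{\ell_i}.\tag{15}$$

*Step 4: inactivity at other times.* For $t\in I$ with $t>\tau$,
$$X_i(t)\ge(1-\epsilon)D_i-(1+\epsilon)G\Lambda\ge(2\zeta-2\epsilon)D_i\ge\zeta D_i.\tag{16}$$
Consequently $c=X_i(\tau')-Gv^\circ_1\ge\frac32\zeta D_i$. The link and its gradient vanish whenever $v_1\le0$ and $\theta v_1+v_2\le0$. This covers two cases.

- Suppose $X_i\le\zeta D_i$ and $X_{i+1}=0$, as at all times $t\le\tau$. Then $\theta v_1\le-\zeta n^{-3}\Lambda/2$, while $v_2=O(n^{-4}\Lambda)$.
- Suppose $\tau'<t\le\tau_k$. By (11) and (14), $v_1\le O(\nu\Lambda)-(1-\epsilon)\theta\varsigma\alpha<0$, because $\theta\alpha\ge n^{-5}\Lambda/4$. By (16) for the next link, $v_2\le0$.

By (16), the seed also exerts no force on $X_1$ for $\tau_1<t\le\tau_k$.

*Step 5: conclusion.* Let $F$ be the sum of the seed, the links and $\Psi_{[0,1]}(X_k-\zeta D_k)$. By (13), the last term is inactive up to time $\tau_k$. Each coordinate occurs in at most two terms, so $F$ is $2$-smooth. All terms vanish at $z=(z_0,z_1,0,\dots,0)$, and $\|z\|\le z_0+z_1\le S+1$.

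After $\tau_k$, earlier terms may become active again, but their force on $X_k$ is always nonnegative. The last term exerts a force of at least $-1$. By (10), $X_k(T)\ge(1-\epsilon)D_k-S$. Hence both $\|x^T\|$ and $F(x^T)$ are at least $D_k/4-S-1$. Finally, (15), $D_1\ge Hh_{j_1}/4$ and $V(J)\le n^q$ give
$$D_k\ge\tfrac14H\sigma^{-k}n^{-q}\ge4\sigma^{-k}.\qquad∎$$

### B.4 Arbitrary Schedules

**Lemma 6.** *For each $q\in(p,2)$ there are $C_1,C_2,Q_0$ with the following property. Let $Q\ge Q_0$, $S\le Q$ and $\mu S\le\log^{-C_1}Q$. Suppose that every test function with $\|z\|\le S+1$ satisfies $\min\{F(x^T),\|x^T\|\}\le Q^3$. Then some test function with $z\ne0$ satisfies*
$$F(x^T)\ge\frac{\|z\|^2}{\Gamma_q(T)\log^{C_2}Q},\qquad\|x^T\|\ge\frac{S\|z\|}{\Gamma_q(T)\log^{C_2}Q}.$$

*Proof.* We first partition $\{0,\dots,T-1\}$ into $M$ intervals $I$ such that, for some $H\ge0$,
$$\sum_{s\in I,\,s<t}W_{ts}\le H\quad(t\in I),\qquad(H+1)M^2\le\Gamma_q(T)\log^{O(1)}Q.\tag{17}$$
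If $\gamma<1/2$, singletons suffice. Assume $\gamma\ge1/2$.

Choose $q'\in(p,q)$ and an integer $a\ge2$ with $q'a/(a-1)\le q$. We apply Lemma 5 with exponent $q'$. Our hypothesis forces $k+1\le E:=\lceil C\log Q\rceil$ in every application, with $C$ independent of $n$. Take $n=E^a$ and the corresponding $\epsilon$. Then $1/\epsilon=\log^{O(1)}Q$, and $\mu S\le\epsilon$ if $C_1$ is large.

The times with $S_t\le1$ form the first interval. If some time $t_0<T$ is the first with $S_{t_0}>1$, then (9) gives $Q\ge S\ge\gamma^TS_{t_0}\prod_{t_0<t\le T}(1+b_t)$. Hence
$$\sum_{t_0<t\le T}\log(1+b_t)\le2\delta T+\log Q .$$
Greedy cutting therefore splits the remaining times into $O((\delta T+\log Q)/\epsilon)$ calm intervals of length at most $N=\min\{T,\lceil1/\delta\rceil\}$.

In each calm interval, start from singletons and the weight bound $1/\epsilon$. In one round, group the pieces $n$ at a time and apply Lemma 5 to each group. A bound $E(n/E)^j$ on the number of pieces becomes $E(n/E)^{j-1}$, and the weight bound is multiplied by $n^{q'}$. After $\lceil\log N/\log(n/E)\rceil$ rounds, at most $E$ pieces remain, each of weight at most $n^2N^q/\epsilon$. Within a calm interval $W_{ts}\le2\alpha_s$. Since $N^q(1+\delta T)^2=O(\Gamma_q(T))$, (17) follows.

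We now use a smoothed maximum, as in the classical construction of [16]. On $\mathbb R^{M+1}$, let
$$F(x)=\Psi_\Sigma(z-x),\qquad z_i=(H+1)(2M+1-i).$$
During the $i$-th interval, coordinates beyond $i$ receive no force. Indeed, by induction $y^t_i\le H$, so $z_i-y_i^t\ge z_{i+1}+1$, and the projection threshold $\vartheta$ is at least $z_{i+1}$. Since $\vartheta>0$, the components of every force sum to $1$.

Thus $x^T_{M+1}=0$, and $\sum_ix_i^T\ge S/2$ by (10). It follows that
$$F(x^T)\ge\frac{M(H+1)}2,\qquad\|x^T\|\ge\frac S{2\sqrt{2M}},\qquad\|z\|^2\le8M^3(H+1)^2.$$
Together with (17), these prove the lemma. ∎

**Proof of Theorem 2(b).** We may assume that the error is at most $R^2$ on every instance. On $f=\lambda(x-1)^2/2$, the residual $1-x^T$ is a polynomial $P(\lambda)$ of degree at most $T$, with $P(0)=1$ and $P'(0)=-S$. By assumption, $0\le\lambda P(\lambda)^2\le2$ on $[0,1]$.

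Markov's inequality states that $\|g'\|_\infty\le2d^2\|g\|_\infty$ on $[0,1]$ for polynomials of degree $d$. Applying it twice to $\lambda P(\lambda)^2$ gives $S\le2(2T+1)^4$. Take $Q=Q_0+2(2T+1)^4$. Test functions with $\|z\|\le S+1$ satisfy $F(x^T)\le\|z\|^2\le Q^3$, so Lemma 6 with $\mu=0$ gives the claim. ∎

**Proof of Theorem 1(b).** Assume $r>0$, and put $\mu=3/\kappa$, $Q=\kappa$ and $\epsilon_0=\log^{-C_1}\kappa$. On $f=\lambda(x-1)^2/2$, if $\lambda S_t\le\frac12$, induction shows that $x^s,y^s\in[0,\frac12]$ for $s\le t$. Taking $\lambda=\mu$, we see that there is a last time $T$ with $\mu S_T\le\epsilon_0$, and that
$$rT\le\log(2K).\tag{18}$$

For $t\le T$, one of the two values $\lambda\in\{\frac1{2(S_t+1)},\frac1{6(S_t+1)}\}$ satisfies $|1-\alpha_{t+1}\lambda|\ge\frac12$. Both lie in $[\mu,3]$ for large $\kappa$. For this $\lambda$,
$$y^{t+1}\ge\lambda S_{t+1}/2,\qquad K\ge|x^{t+2}-1|\ge\tfrac12|y^{t+1}-1|.$$
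Hence $S_{t+1}\le36K(S_t+1)$. Since $S_{T+1}>\epsilon_0\kappa/3$, for large $\kappa$ we get $T\ge1$ and $S_{T-1}\ge c_K\epsilon_0\kappa$, with $c_K>0$ depending only on $K$.

Now set $b_T=0$, which leaves $x^T$ unchanged. Then $c_K\epsilon_0\kappa\le S\le\epsilon_0\kappa/3$. Every test function satisfies $\|x^T\|\le(K+1)\|z\|$, so Lemma 6 applies and gives
$$c_K\epsilon_0\kappa\le S\le(K+1)\Gamma_q(T)\log^{C_2}\kappa .$$
Thus $T\ge1/(r_q\log^C\kappa)$, and (18) completes the proof. ∎

### B.5 Bounded Learning Rates

**Proof of Theorem 3(b).** Here take $L=1$, and let $P$ be the residual polynomial above.

For $\gamma<1/2$ the claims follow from two classical bounds. Methods that stay in the span of their gradients have worst-case error at least $3R^2/(32(T+1)^2)$ [2, Theorem 2.1.7]. Chebyshev's bound gives $\max_{[\mu,1]}|P|\ge((\sqrt\kappa-1)/(\sqrt\kappa+1))^T$.

Assume $\gamma\ge1/2$, and also $S>0$, since otherwise the iterate never moves. For complex $\lambda$, (2) reads
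$$u^{t+1}=(1-\alpha_t\lambda)(\gamma+b_t)u^t-\alpha_t\lambda(w^{t+1}-1).$$
So $E_t=|u^t|+|w^t|$ satisfies $E_0=0$ and $E_{t+1}\le(1+\alpha_t|\lambda|)(1+b_t)E_t+\alpha_t|\lambda|$. By (9), the polynomial $\varphi(\lambda)=(1-P(\lambda))/(\lambda S)$ therefore satisfies
$$\varphi(0)=1,\qquad|\varphi(\lambda)|\le e^{2T|\lambda|+2\delta T}.$$

We use a standard growth estimate, of the kind used in [17]. If $g$ is a polynomial with $g(0)=1$ and $|g|\le B$ on $|\lambda|\le3\ell$, then
$$\max_{[a,\ell]}|g|\ge B^{-2\sqrt{a/\ell}}\qquad(0<a\le\ell/4).\tag{19}$$
To see this, substitute $\lambda=\frac{\ell+a}2-\frac{\ell-a}4(\xi+\xi^{-1})$. The circle $|\xi|=1$ maps onto $[a,\ell]$, and $|\xi|=9$ maps into $|\lambda|\le3\ell$. The point $\xi_0=(\sqrt\ell+\sqrt a)/(\sqrt\ell-\sqrt a)$ maps to $0$, and $\log\xi_0/\log9\le\sqrt{a/\ell}\le\frac12$. Hadamard's three-circle theorem gives (19).

*Convex case.* Let $n=1+\delta T$, $\ell=n/(2T)\le1$ and $a=1/(8nT)$. Applying (19) to $\varphi$ with $B=e^{5n}$ gives $\lambda\in[a,\ell]$ with $|1-P(\lambda)|\ge e^{-5}aS$. If $|P(\lambda)|\ge1$, this quadratic has error at least $aR^2/2$.

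Otherwise $S\le2e^5/a$. On $f(x)=\Psi_{[0,1]}(2S+1-x)$ we have $R=2S+1$ and $x^T=S$. The error is $R^2/(4S+2)\ge caR^2$.

*Strongly convex case.* Let $\ell=\min\{1,4\mu+\delta+1/T\}$. We may assume $|P|\le1$ on $[\mu,\ell]$. Applying (19) to $\varphi$ with $a=\ell/4$ and $B=e^{8T\ell}$ gives $\ell S\le8B$. Hence $|P|\le1+24B^2\le e^{20T\ell}$ on $|\lambda|\le3\ell$. Applying (19) to $P$ with $a=\mu$ now gives
$$\max_{[\mu,\ell]}|P|\ge e^{-40T\sqrt{\mu\ell}}\ge e^{-40(1+4r_1T)}.\qquad∎$$
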